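# Adversarial Bandits with Anonymous Random Delays: Minimax Regret from Poisson Resetting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the price of random delays in adversarial bandits when the learner sees only the total loss arriving in each round. For a delay $\tau$, let $\varphi(B)=\mathbb E(1-1/B)^\tau$, and let $\Lambda$ be the least positive integer with $\Lambda\varphi(\Lambda)^2\ge1$. If $\tau$ is a sum of a fixed number of independent delays with nonincreasing mass functions, the minimax regret with $K$ arms and horizon $T$ has order $\min\{T,\sqrt{\Lambda KT}\}$, up to a factor $\sqrt{\log K}$. Geometric and uniform delays with mean $d$ therefore give $d^{1/3}\sqrt{KT}$, where earlier results left a gap between $\sqrt{KT}$ and about $\sqrt{dKT}$. Negative binomial delays with shape $\alpha$ give $d^{\alpha/(2\alpha+1)}\sqrt{KT}$. The upper bound is attained by redrawing the arm at memoryless times, long before most of its feedback has arrived. The lower bound rests on a Fisher-information inequality for unlabelled arrivals under adaptive play. Losses are oblivious throughout, and the lower bound assumes a horizon of at least twice the median delay.

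## 1 Introduction

In sequential decision problems, the consequence of an action often appears after a random delay. Purchases that follow an advertisement are a standard example, commonly modelled with exponential waiting times [1]. When purchases cannot be traced to advertisements, only their total in each period is observed. Pike-Burke, Agrawal, Szepesvári and Grünewälder formalized this as a bandit problem with delayed, aggregated anonymous feedback. They showed that, for stationary stochastic rewards, i.i.d. delays have an additive cost [2]. Their method holds an arm until its feedback dominates the observed totals. We ask what the same delays cost when the losses are arbitrary.

Without delay, the minimax regret has order $\sqrt{KT}$ [3, 4]. Delayed feedback that carries a label has been studied extensively [5, 6, 7]. In particular, delays with mean $d$ then permit regret $O(\sqrt{KT}+\sqrt{dT\log K})$ against adversarial losses [7], so the delay does not multiply the number of arms.

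The closest work is on composite anonymous feedback, by Cesa-Bianchi, Gentile and Mansour and, in its journal version, with Cesari and Colomboni [8, 9]. An adversary spreads each loss over $d$ consecutive rounds, and the minimax regret is $\sqrt{dKT}$ up to logarithmic factors. Later papers treat unknown $d$ and non-oblivious adversaries [10, 11]. The upper bound applies to bounded i.i.d. delays, but the lower bound needs arrival times chosen by the adversary. For i.i.d. delays it has, to our knowledge, remained open whether the cost is multiplicative at all, and if so by what factor.

We answer this for a class that contains the geometric, uniform, Zipf and negative binomial laws. The cost is multiplicative, but the factor can be polynomially smaller than $\sqrt d$. Several ingredients have precedents. Random switching times are used in [8, 9], with runs longer than the maximal delay. Geometric epoch lengths simplify the analysis of variance-reduced optimization [12]. Hiding a small gap under a random process shared by all arms is the method of Dekel, Ding, Koren and Peres [13]. The new ingredients are an estimator that works for runs much shorter than the typical delay, and a bound on what any adaptive learner can extract from unlabelled arrivals.

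Section 2 states the result. Sections 3 and 4 derive the mean and the fluctuations of the estimator and prove the upper bound. Section 5 establishes the information inequality, and Section 6 turns it into the lower bound. Three deterministic calculations are left to the appendix.

## 2 Anonymous Feedback: The Minimax Rate

There are $K\ge2$ arms and $T$ rounds, and the losses $\ell_t(i)\in[0,1]$ are fixed in advance. The delays $\tau_t$ are i.i.d. on $\{0,1,\dots\}$ with mass function $f$, independently of all other randomness. After playing $A_t$, the learner observes only

$$
Y_t=\sum_{s\le t}\ell_s(A_s)\,\mathbf 1\{s+\tau_s=t\}.
$$

The minimax regret, over randomized learners that may know $f$, is

$$
\mathcal R=\inf_{\text{learner}}\ \sup_{\ell}\ \Big(\mathbb E\sum_{t=1}^T\ell_t(A_t)-\min_i\sum_{t=1}^T\ell_t(i)\Big).
$$

Call $f$ a *$k$-stage law* if it is a convolution of $k$ nonincreasing mass functions on $\{0,1,\dots\}$. No moment condition is imposed. For integers $B\ge1$, and with $0^0=1$, define

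$$
\varphi(B)=\sum_{n\ge0}f(n)\Big(1-\frac1B\Big)^n,\qquad
\Lambda=\min\{B:\ B\varphi(B)^2\ge1\}.
$$

**Theorem.** *For every $k$ there are constants $c_k,c_k',C_k>0$ such that every $k$-stage law satisfies*

$$
\mathcal R\le C_k\sqrt{\Lambda KT}. \tag{1}
$$

*If also $\Pr(\tau\le T/2)\ge1/2$, then*

$$
\mathcal R\ \ge\ c_k\min\Big\{T,\sqrt{\frac{KT}{\Lambda^{-1}+\|f\|_2^2\log K}}\Big\}
\ \ge\ c_k'\min\Big\{T,\sqrt{\frac{\Lambda KT}{\log K}}\Big\}. \tag{2}
$$

*The learner attaining (1) uses no information about $f$ beyond $\Lambda$ and $k$.*

Both proofs use a single property of $f$. Extend $f$ by zero to the negative integers, let $(Sx)_t=x_{t-1}$, and put $\nabla=1-S$. We say that $f$ is *smooth at scale $B$*, with order $k$ and constant $a$, if it is a sum $f_0+\dots+f_k$ of summable sequences with

$$
\sum_{r=0}^kB^r\|\nabla^rf_r\|_1\le\frac a{\sqrt B}. \tag{3}
$$

From here on, $c$ and $C$ denote positive constants that depend only on $k$ and $a$. For any law satisfying (3) with $\varphi(B)>0$, we prove

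$$
\mathcal R\le C\sqrt{KT}\,\Big(\frac1{\varphi(B)}+\sqrt B\Big). \tag{4}
$$

For any law satisfying (3) and $\Pr(\tau\le T/2)\ge1/2$, we prove

$$
\mathcal R\ge c\min\Big\{T,\sqrt{\frac{KT}{B^{-1}+\|f\|_2^2\log K}}\Big\},
\qquad \|f\|_2^2\le\frac CB. \tag{5}
$$

Appendix A shows that every $k$-stage law satisfies (3) with $B=\Lambda$ and $a=2(6e)^k$. Since $1/\varphi(\Lambda)\le\sqrt\Lambda$, the theorem follows.

### 2.1 Geometric and uniform delays

A geometric delay with mean $d\ge1$ is a one-stage law with $\varphi(B)=B/(B+d)$. Hence $\Lambda\asymp d^{2/3}$, while $\|f\|_2^2=1/(2d+1)$. The uniform law on $\{0,\dots,2d\}$ has $\varphi(B)\asymp\min\{1,B/d\}$ and the same value of $\|f\|_2^2$. For both laws,

$$
\mathcal R\asymp\min\{T,\ d^{1/3}\sqrt{KT}\}\qquad\text{when } T\ge4d \text{ and } \log K\le d^{1/3},
$$

with universal constants. For larger $K$, the two bounds differ by a factor $O(\sqrt{\log K})$.

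### 2.2 Negative binomial delays at fixed mean

The negative binomial law with shape $\alpha>0$ and mean $d\ge1$ is the discrete Gamma law. It is nonincreasing for $\alpha\le1$, and so is a $\lceil\alpha\rceil$-stage law in general. Here

$$
\varphi(B)=\Big(1+\frac d{\alpha B}\Big)^{-\alpha},\qquad \Lambda\asymp_\alpha d^{2\alpha/(2\alpha+1)}.
$$

The delay thus multiplies the regret by $d^{\alpha/(2\alpha+1)}$. Every exponent strictly between $0$ and $1/2$ occurs, so the mean delay alone does not determine the cost.

## 3 Delay as a Single Factor under Poisson Resetting

The learner divides time into runs with i.i.d. lengths $L_j$, where

$$
\Pr(L_j>r)=(1-1/B)^r,\qquad r\ge0.
$$

This is Poisson resetting in discrete time: after each round, the run ends with probability $1/B$. Run $j$ occupies $R_j=\{t_j,\dots,t_j+L_j-1\}$, with $t_1=1$. At its start, the learner draws an arm $I_j$ from a distribution $p_j$ and holds it for the whole run. For the analysis, set $\ell_t=0$ for $t>T$ and $Y_t=0$ for $t\le0$, and let the last run finish. Sums over $j$ range over the runs with $t_j\le T$.

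At the end of the run, the learner computes a $k$th difference of window totals,

$$
\Phi_j=\sum_tw_j(t)Y_t,\qquad
w_j(t)=\sum_{m=0}^k(-1)^m\binom km\mathbf 1\{t+mL_j\in R_j\}.
$$

For $k=1$, this is the total observed during the run minus the total over the preceding $L_j$ rounds. Separating the losses incurred during the run from earlier ones gives $\Phi_j=X_j(I_j)+b_j$, where

$$
X_j(i)=\sum_{s\in R_j}\ell_s(i)\mathbf 1\{s+\tau_s\in R_j\},\qquad
b_j=\sum_{s<t_j}\ell_s(A_s)\,w_j(s+\tau_s).
$$

Let $\mathcal H_j$ contain the lengths and arms of earlier runs and all delays $\tau_s$ with $s<t_j$. Given $\mathcal H_j$, the arm $I_j$ is independent of $(L_j,b_j,X_j)$. Thus $b_j$ is a baseline common to all arms.

The signal $X_j$ omits every loss that arrives after the run. By memorylessness, this omission affects all positions in the run equally:

$$
\begin{aligned}
\mathbb E[X_j(i)\mid\mathcal H_j]
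&=\sum_{r\ge0}\ell_{t_j+r}(i)\sum_{n\ge0}f(n)\Pr(L_j>r+n)\\
&=\varphi(B)\,\mathbb E\Big[\sum_{s\in R_j}\ell_s(i)\,\Big|\,\mathcal H_j\Big].
\end{aligned}
$$

Consequently, for every fixed distribution $q$ over arms,

$$
\mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\langle q,\ell_t\rangle\big)
=\frac1{\varphi(B)}\,\mathbb E\sum_j\langle p_j-q,X_j\rangle. \tag{6}
$$

The entire delay law enters this identity through one scalar, so the learner does not have to deconvolve anything.

Only geometric run lengths weight the positions proportionally for every delay law. Already for $f$ uniform on $\{0,1\}$, proportionality forces $\Pr(L>r+1)$ to be a fixed multiple of $\Pr(L>r)$.

## 4 Beyond the Mean: Variance and Regret of the Reset Learner

If $T\le KB$, then (4) follows from $\mathcal R\le T$. We therefore assume $T>KB$.

### 4.1 Moments of the signal and the baseline

Condition on the whole sequence $\mathcal L$ of run lengths, fix a run, and write $L=L_j$. The mean weight given to a loss from round $s$ is

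$$
\bar w(s)=\sum_nf(n)w_j(s+n)=\sum_{t\in R_j}\big((1-S^L)^kf\big)(t-s).
$$

Since $1-S^L=(1+S+\dots+S^{L-1})\nabla$, we have $\|(1-S^L)^kf_r\|_1\le2^{k-r}L^r\|\nabla^rf_r\|_1$. Condition (3) then gives

$$
\|\bar w\|_1\le L\,(2+L/B)^k\,\frac a{\sqrt B}\le C\sqrt B\,(1+L/B)^{k+1}. \tag{7}
$$

The delay $\tau_s$ is independent of $\mathcal L$, of the earlier delays and of $A_1,\dots,A_s$. Hence the terms $\ell_s(A_s)\big(w_j(s+\tau_s)-\bar w(s)\big)$ are martingale differences in $s$. Their variances sum to at most

$$
\sum_s\sum_nf(n)w_j(s+n)^2\le\|w_j\|_2^2\le4^kL.
$$

It follows that $\mathbb E[b_j^2\mid\mathcal L]\le2\|\bar w\|_1^2+2\cdot4^kL$.

For the signal, $0\le X_j(i)\le\bar X_j$, where $\bar X_j=\sum_{s\in R_j}\mathbf 1\{s+\tau_s\in R_j\}$. Given $\mathcal L$, this is a sum of independent Bernoulli variables and is independent of $b_j$. Its mean is $\sum_{s\in R_j}\bar w(s)\le\|\bar w\|_1$, and its variance is at most its mean.

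The event $\{t_j\le T\}$ is independent of $L_j$, and every moment of $L_j/B$ is bounded uniformly in $B$. The expected number of runs is $1+(T-1)/B\le2T/B$. Combining these facts with (7) yields

$$
\mathbb E\sum_j(|b_j|+\bar X_j)^2\le CT,\qquad
\mathbb E\sum_j\bar X_jb_j^2\le CT\sqrt B. \tag{8}
$$

### 4.2 The update and its regret

We use follow-the-regularized-leader with the square-root potential of [4]. Because $\Phi_j$ can be very negative, we clip it from below. Set

$$
\eta=T^{-1/2},\qquad\gamma=\sqrt{KB/T},\qquad M=\frac{\sqrt{\gamma/K}}{2\eta}=\frac12\sqrt{B/\gamma},
$$

and define

$$
\hat\ell_j(i)=\frac{\mathbf 1\{I_j=i\}}{p_j(i)}\max\{\Phi_j,-M\},\qquad
p_j=\arg\min_p\Big\{\sum_{j'<j}\langle p,\hat\ell_{j'}\rangle-\frac2\eta\sum_i\sqrt{p(i)}\Big\}.
$$

The minimum is over distributions with $p(i)\ge\gamma/K$ for all $i$. Appendix B shows that, for every such distribution $q$,

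$$
\sum_j\langle p_j-q,\hat\ell_j\rangle\le\frac{2\sqrt K}\eta+2\eta\sum_j\sum_ip_j(i)^{3/2}\hat\ell_j(i)^2. \tag{9}
$$

Averaging over $I_j$ replaces $\hat\ell_j(i)$ by $\Psi_j(i)=\max\{b_j+X_j(i),-M\}$. It also bounds the inner sum in (9) by $\sqrt K(|b_j|+\bar X_j)^2$. By (8),

$$
\mathbb E\sum_j\langle p_j-q,\Psi_j\rangle\le C\sqrt{KT}.
$$

It remains to account for clipping. The difference $\Psi_j(i)-\max\{b_j,-M\}$ lies in $[0,X_j(i)]$, and it equals $X_j(i)$ when $b_j\ge-M$. Since $p_j-q$ is orthogonal to constants,

$$
\langle p_j-q,X_j\rangle\le\langle p_j-q,\Psi_j\rangle+\bar X_j\,b_j^2/M^2.
$$

By (8), the last terms have total expectation at most $C\gamma T/\sqrt B=C\sqrt{KT}$.

Finally, let $q$ mix the best arm with the uniform distribution, with weight $\gamma$ on the latter. Identity (6) bounds the regret by $C\sqrt{KT}/\varphi(B)+\gamma T$, which is (4).

## 5 Information in Unlabelled Arrivals

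If the mean losses are perturbed by a sequence $v$, the mean observation changes by $f*v$. A learner might also exploit dependence among the observations, since each loss arrives at most once, and it may choose $v$ adaptively to do so. This section bounds the total information available.

Consider the following experiment, with $\Pr(\tau\le T/2)\ge1/2$. Round $s\le T$ produces an arrival time $x_s$ and a mark $m_s\in\{-1,1\}$. With probability $1/2$, $x_s=s+\tau_s+U_s$, where $U_s$ is uniform on $[0,1)$ and serves to break ties. Otherwise $x_s=\infty$, and times beyond $T+1$ are also replaced by $\infty$. The time $x_s$ is independent of $m_s$ and of everything generated earlier. Write

$$
g=f/2,\qquad \pi_s=\Pr(x_s=\infty)\ge1/2.
$$

At a finite time $x_s$, an observer sees $m_s$ but not $s$. At the start of a round, the observer may also receive a side signal whose conditional law depends only on earlier observations. Let $\mathcal O$ denote the full observed record.

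The mark $m_s$ has conditional mean $\mu_s\in[-1/2,1/2]$. Both $\mu_s$ and a direction $v_s$ are functions of the record at the start of round $s$. Assume that $|v_s|\le v_{\max}$, and that $v_s=0$ for $s\le T/2$. If the sources of the arrivals were visible, the score in direction $v$ would be

$$
Z=\sum_{s:\,x_s<\infty}\frac{v_sm_s}{1+\mu_sm_s}.
$$

The observer's score is $\mathbb E[Z\mid\mathcal O]$. We show that, for every $K\ge2$ and a universal constant $C$,

$$
\mathbb E\big[\mathbb E[Z\mid\mathcal O]^2\big]\le
C\,\mathbb E\|f*v\|_2^2+C\|f\|_2^2\Big(\log K\;\mathbb E\|v\|_2^2+\frac{v_{\max}^2T}K\Big). \tag{10}
$$

The norms of $v$ and $f*v$ are taken over the rounds $1,\dots,T$.

### 5.1 Removing the labels from the score

For $y=(x,m)$ and $t=\lfloor x\rfloor$, put

$$
\nu_s(y)=g(t-s)(1+\mu_sm),\qquad z_s(y)=\frac{v_sm}{1+\mu_sm},\qquad\lambda(y)=\sum_s\nu_s(y).
$$

Densities in $y$ refer to Lebesgue measure times the uniform law on $\{-1,1\}$. List the arrivals chronologically as $y_1,y_2,\dots$, with sources $s_1,s_2,\dots$, and let $\mathcal U=\{s:x_s=\infty\}$. Multiplying the conditional laws of successive rounds shows that the record and the sources have joint density

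$$
\prod_j\nu_{s_j}(y_j)\ \prod_{s\in\mathcal U}\pi_s\ \times\ (\text{conditional densities of the side signals}). \tag{11}
$$

Only arrivals with $t>T/2$ contribute to $Z$, and all sums over arrivals below are restricted to these. For such $t$ we have $\sum_sg(t-s)\ge1/4$, so $\lambda\ge1/8$. Define

$$
Q(s,s',y)=\frac{\nu_s(y)\big(z_s(y)-z_{s'}(y)\big)}{\pi_s\lambda(y)},\qquad
\zeta_j=z_{s_j}(y_j)+\sum_{s\in\mathcal U}Q(s,s_j,y_j).
$$

The added sum is designed to cancel most of the dependence on $s_j$ without changing the observer's score.

To verify the second point, condition on $\mathcal O$ and on all sources other than $s_j$. By (11), $s_j$ ranges over the known set $\mathcal U_j=\mathcal U\cup\{s_j\}$, with probabilities proportional to $\nu_s(y_j)/\pi_s$. Since $Q(s,s,y)=0$, the added sum has conditional mean proportional to

$$
\sum_{s,s'\in\mathcal U_j}\frac{\nu_s(y_j)}{\pi_s}\,\frac{\nu_{s'}(y_j)}{\pi_{s'}}\,\big(z_s(y_j)-z_{s'}(y_j)\big)=0. \tag{12}
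$$

Hence $\mathbb E[Z\mid\mathcal O]=\mathbb E[\sum_j\zeta_j\mid\mathcal O]$.

Next we compute the cross terms of $\sum_j\zeta_j$, much as in variance formulas for point-process residuals [14]. Let $\mathcal G_j$ contain the times of all arrivals, all sources other than $s_j$, and the marks and side signals observed before arrival $j$. Integrate the later marks and signals out of (11), from latest to earliest. This shows that, given $\mathcal G_j$, the source $s\in\mathcal U_j$ and the mark of arrival $j$ have joint law proportional to $\nu_s(y)/\pi_s$. Equation (12) holds for either mark, and $\nu_s(y)z_s(y)=g(t-s)v_sm$ sums to zero over $m$. Therefore $\mathbb E[\zeta_j\mid\mathcal G_j]=0$.

Replacing $\mathcal U$ by $\mathcal U_j$ in the earlier terms shows that

$$
\sum_{i<j}\zeta_i+\Gamma_j\quad\text{is $\mathcal G_j$-measurable, where}\quad\Gamma_j=\sum_{i<j}Q(s_j,s_i,y_i).
$$

Jensen's inequality now gives

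$$
\mathbb E\big[\mathbb E[Z\mid\mathcal O]^2\big]\le\mathbb E\sum_j\big(\zeta_j^2-2\zeta_j\Gamma_j\big)\le2\,\mathbb E\sum_j\zeta_j^2+\mathbb E\sum_j\Gamma_j^2. \tag{13}
$$

### 5.2 Timing fluctuations

Both sums in (13) are controlled by the same two quantities. For a deterministic $\xi\in[1,\infty]$, let $W_s(\xi)=\mathbf 1\{x_s\ge\xi\}/\Pr(x_s\ge\xi)\in[0,2]$, and define

$$
e_t(\xi)=\max_{m=\pm1}\Big|\sum_sg(t-s)(1+\mu_sm)\big(W_s(\xi)-1\big)\Big|,\qquad
h_t(\xi)=\sum_sg(t-s)v_sW_s(\xi).
$$

The variable $W_s(\xi)-1$ is centred, and it is independent of $\mu_s$, $v_s$ and all earlier rounds. The centred sums are therefore martingales in $s$. Orthogonality of their increments gives

$$
\mathbb E\,h_t(\xi)^2\le2\,\mathbb E(g*v)_t^2+2\sum_sg(t-s)^2\,\mathbb Ev_s^2.
$$

Azuma's inequality gives $\Pr(e_t(\xi)^2>r)\le4\exp\big(-r/(5\|g\|_2^2)\big)$. Splitting at $r=5\|g\|_2^2\log K$, we obtain

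$$
\mathbb E\,v_s^2e_t(\xi)^2\le\|g\|_2^2\big(5\log K\;\mathbb Ev_s^2+20v_{\max}^2/K\big).
$$

It follows that

$$
H:=\sum_{s\le t\le T}g(t-s)\,\sup_\xi\mathbb E\big[v_s^2e_t(\xi)^2+h_t(\xi)^2\big]+\|g\|_2^2\,\mathbb E\|v\|_2^2
$$

is bounded by the right side of (10). It suffices to bound each sum in (13) by $CH$.

**The diagonal terms.** Put $D_\xi(y)=\sum_s\nu_s(y)W_s(\xi)$, so that $|D_\xi(y)-\lambda(y)|\le e_t(\xi)$. For an arrival $y=(x,m)$ with source $s$,

$$
\zeta=z_s(y)\Big(1-\frac{D_\infty(y)}{\lambda(y)}\Big)+\frac{m\,h_t(\infty)}{\lambda(y)},
\qquad\text{so}\qquad
\zeta^2\le C\big(v_s^2e_t(\infty)^2+h_t(\infty)^2\big).
$$

Now change $x_s$ from a value in $[t,t+1)$ to $\infty$, keeping all other underlying randomness fixed. The record before time $t$ is unchanged, and so are $\mu_{s'}$ and $v_{s'}$ for all $s'\le t$. Thus $e_t(\infty)$ changes by at most $3g(t-s)$, and $h_t(\infty)$ by at most $2g(t-s)|v_s|$. The two events have probability ratio $g(t-s)/\pi_s\le2g(t-s)$. Hence

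$$
\mathbb E\sum_j\zeta_j^2\le C\sum_{s\le t\le T}g(t-s)\,\mathbb E\big[v_s^2e_t(\infty)^2+h_t(\infty)^2+g(t-s)^2v_s^2\big]\le CH.
$$

**The cross terms.** Let $\Gamma^{(s)}(x)$ be the sum of $Q(s,s_i,y_i)$ over arrivals before time $x$. Each round is the source of at most one arrival, so

$$
\sum_j\Gamma_j^2\le\sum_s\sup_x\Gamma^{(s)}(x)^2.
$$

Use the filtration that reveals the record, together with the source of each arrival as it occurs. In this filtration, round $s'$ produces the arrival $y=(x,m)$ with intensity $\nu_{s'}(y)W_{s'}(x)$. Split $\Gamma^{(s)}$ into a martingale and its compensator.

We have $|Q(s,s',y)|\le Cg(t-s)(|v_s|+|v_{s'}|)$. By Doob's inequality, the expected squared supremum of the martingale is at most

$$
C\sum_{t,s'}g(t-s)^2g(t-s')\,\mathbb E(v_s^2+v_{s'}^2).
$$

Summing over $s$ gives at most $C\|g\|_2^2\,\mathbb E\|v\|_2^2$.

The compensator has density

$$
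\sum_{s'}Q(s,s',y)\nu_{s'}(y)W_{s'}(x)
=\frac m{\pi_s}\Big(g(t-s)v_s\frac{D_x(y)}{\lambda(y)}-\frac{\nu_s(y)h_t(x)}{\lambda(y)}\Big).
$$

When averaging over $m$, we may replace $D_x/\lambda$ by $D_x/\lambda-1$, because $m$ averages to zero. The compensator therefore moves at speed at most $Cg(t-s)\big(|v_s|e_t(x)+|h_t(x)|\big)$. By Cauchy–Schwarz, its squared supremum is at most

$$
C\int_1^{T+1}g(t-s)\big(v_s^2e_t(x)^2+h_t(x)^2\big)\,dx,\qquad t=\lfloor x\rfloor.
$$

Taking expectations and summing over $s$ gives at most $CH$. This proves (10).

## 6 Beyond Resetting: A Lower Bound for Every Learner

The adversary adds a random level, common to all arms, that changes every $B$ rounds. This level hides slow variation in the learner's choices, while the delays hide fast variation.

### 6.1 The random losses

Divide time into consecutive blocks of length $B$, and let $b(s)$ be the block containing round $s$. Draw i.i.d. levels $J_b$ with density

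$$
\chi(x)=4\cos^2(2\pi x)\,\mathbf 1\{|x|\le1/4\}.
$$

This standard density is continuously differentiable and has Fisher information $16\pi^2$.

Call round $s$ *late* if $s>T/2$. Given an arm $i$ and $\varepsilon\in[0,1/4]$, draw conditionally independent marks $m_s(i')\in\{-1,1\}$ with means

$$
J_{b(s)}-\varepsilon\,\mathbf 1\{i'=i,\ s\text{ late}\}.
$$

Independently in each round, with probability $1/2$ all losses are zero. Otherwise $\ell_s(i')=(1+m_s(i'))/2$. These losses are oblivious, and in late rounds arm $i$ is better than every other arm by $\varepsilon/4$ in expectation.

Take $m_s=m_s(A_s)$, and put $x_s=\infty$ when the coin sets all losses to zero. Then $Y_t$ counts the positive marks arriving in $[t,t+1)$. The observer of Section 5 thus sees at least as much as the learner.

Fix a learner. Let $T'=\lceil T/2\rceil$ be the number of late rounds, and let $N_i$ count the late pulls of arm $i$. At $\varepsilon=0$ the experiment does not depend on $i$, so we can choose $i$ with $\mathbb E_0N_i\le T'/K$. Put $N=3T'/(2K)$ and $\mathcal E=\{N_i<N\}$. Markov's inequality gives $\Pr_0(\mathcal E)\ge1/3$.

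Let $u_s=1$ if round $s$ is a late pull of arm $i$ and the number of such pulls up to and including $s$ is less than $N$. Otherwise let $u_s=0$. To compute $\Pr_\varepsilon(\mathcal E)$, we may give the played mark the mean

$$
\mu_s=J_{b(s)}-\varepsilon u_s,
$$

since this changes nothing on $\mathcal E$. On every path, $\|u\|_1\le2T/K$.

### 6.2 Separating slow and fast variation

Appendix C constructs a decomposition $u=\bar u+v$. The slow part $\bar u$ takes a constant value $\bar u_b$ on block $b$, and this value is a linear function of $u$ on earlier blocks. Under (3), every path satisfies

$$
\sum_b\bar u_b^2\le\frac{C\|u\|_1}B,\qquad
\|v\|_\infty\le C,\qquad
\|v\|_2^2\le C\|u\|_1,\qquad
\|f*v\|_2^2\le\frac{C\|u\|_1}B. \tag{14}
$$

In particular, $v_s$ is known at the start of round $s$ and vanishes unless $s$ is late. The same appendix proves $\|f\|_2^2\le C/B$.

Fix the learner's random seed. At the start of block $b$, give the observer the side signal $J_b'=J_b-\varepsilon\bar u_b$. It has conditional density $\chi(J_b'+\varepsilon\bar u_b)$, and

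$$
\mu_s=J'_{b(s)}-\varepsilon v_s.
$$

The sequences $u$, $\bar u$ and $v$ are functions of the record that do not involve $\varepsilon$. So this is an experiment of the type treated in Section 5.

The density (11) is continuously differentiable in $\varepsilon$. Its derivative is bounded, is supported on a fixed set of finite measure, and vanishes wherever the density does. Differentiating under the integral gives

$$
\frac d{d\varepsilon}\Pr\nolimits_\varepsilon(\mathcal E)
=\mathbb E_\varepsilon\Big[\mathbf 1_{\mathcal E}\Big(\sum_b\bar u_b\frac{\chi'(J_b)}{\chi(J_b)}-\mathbb E_\varepsilon[Z\mid\mathcal O]\Big)\Big].
$$

The sum over blocks is a martingale with second moment $16\pi^2\,\mathbb E_\varepsilon\sum_b\bar u_b^2$. The other term is controlled by (10). With (14) and $\|u\|_1\le2T/K$, we obtain

$$
\Big|\frac d{d\varepsilon}\Pr\nolimits_\varepsilon(\mathcal E)\Big|\le\sqrt{\mathcal I},
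\qquad
\mathcal I=C\,\frac TK\Big(\frac1B+\|f\|_2^2\log K\Big).
$$

This holds for each seed, and hence also after averaging over the seed.

Choose $\varepsilon=\min\{1/4,\,1/(6\sqrt{\mathcal I})\}$, so that $\Pr_\varepsilon(\mathcal E)\ge1/6$. On $\mathcal E$, at least $T'/4\ge T/8$ late rounds use an arm other than $i$. Under the original oblivious losses, the expected regret is therefore at least

$$
\frac\varepsilon4\cdot\frac T8\cdot\frac16=\frac{\varepsilon T}{192}.
$$

Some deterministic loss sequence attains this average. This proves (5) and completes the proof of the theorem.

## 7 Conclusion and discussion

For $k$-stage delay laws, anonymous feedback multiplies the adversarial regret by $\sqrt\Lambda$, up to a factor $\sqrt{\log K}$. The scale $\Lambda$ has a direct meaning. A run of mean length $B$ receives about $B\varphi(B)$ of its own losses before it ends, while arrivals from earlier rounds contribute noise of order $\sqrt B$. The two balance at $B=\Lambda$.

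For geometric delays, the resulting runs last about $d^{2/3}$ rounds. Only a fraction of order $d^{-1/3}$ of each run's losses arrives before the run ends. The lower bound shows that, apart from the logarithmic factor, no use of the remaining feedback improves the worst-case order.

Several questions remain. The factor $\sqrt{\log K}$ enters only where Section 5.2 allows the learner to time its pulls to unusual arrival patterns, and we do not know how to remove it. The learner needs $\Lambda$ and $k$ in advance. Finally, (4) and (5) apply to every law satisfying (3), but they need not match outside the $k$-stage class, for example when there is a large minimum delay.

## Appendix

### A Smoothness of $k$-stage laws

Let $f=f^{(1)}*\dots*f^{(k)}$, fix an integer $B\ge1$, and put $F_l=\sum_{n<B}f^{(l)}(n)$. Split each stage into a flattened part $\min\{f^{(l)},f^{(l)}(B)\}$ and a remainder. By monotonicity, the remainder has mass at most $F_l$. The first difference of the flattened part has $\ell_1$ norm $2f^{(l)}(B)\le2F_l/B$.

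Expand the convolution, and let $f_r$ collect the terms with exactly $r$ flattened factors. Applying one difference to each such factor gives

$$
\sum_rB^r\|\nabla^rf_r\|_1\le\sum_r\binom kr2^r\prod_lF_l=3^k\prod_lF_l\le(3e)^k\varphi(B).
$$

The last step uses $(1-1/B)^{B-1}\ge1/e$ and the factorization of $\varphi$ over stages.

If $\Lambda\ge2$, take this decomposition at $B=\Lambda-1$. Then $\varphi(B)<B^{-1/2}$ and $\Lambda\le2B$, so (3) holds at scale $\Lambda$ with $a=2(6e)^k$. If $\Lambda=1$, take $f_0=f$.

### B Derivation of inequality (9)

Let $\psi(p)=-(2/\eta)\sum_i\sqrt{p(i)}$, with Bregman divergence $D_\psi$. The standard follow-the-regularized-leader inequality [15, Theorem 28.5] states that, for arbitrary loss vectors and any $q$ in the convex feasible set,

$$
\sum_j\langle p_j-q,\hat\ell_j\rangle\le\psi(q)-\psi(p_1)+\sum_j\Big(\langle p_j-p_{j+1},\hat\ell_j\rangle-D_\psi(p_{j+1},p_j)\Big).
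$$

Here $\psi(q)-\psi(p_1)\le2\sqrt K/\eta$. Fix a run $j$ and an arm $i$, and write $p=p_j(i)$, $z=\hat\ell_j(i)$ and $\delta=\sqrt p-\sqrt{p_{j+1}(i)}$. Because $p\ge\gamma/K$, we have $z\ge-M/p\ge-1/(2\eta\sqrt p)$. This coordinate therefore contributes

$$
2z\sqrt p\,\delta-\Big(z+\frac1{\eta\sqrt p}\Big)\delta^2
\le2z\sqrt p\,\delta-\frac{\delta^2}{2\eta\sqrt p}
\le2\eta p^{3/2}z^2.
$$

Summing over $i$ and $j$ proves (9).

### C Decomposition of the action sequence

We cancel the first $k$ moments of each pull by a sequence that is constant on each of the next $k$ blocks. For a position $n\in\{0,\dots,B-1\}$ within a block, define

$$
\Theta_n(x)=x^{n/B-1}\,\frac{B(x^{1/B}-1)}{x-1}.
$$

With principal powers, this function is analytic on the complex disc $|x-1|<1$. The fraction is the average of $y^{1/B-1}$ along the segment from $1$ to $x$, so $|\Theta_n|\le4$ on $|x-1|\le1/2$. Let $P_n$ be its Taylor polynomial of degree $k-1$ at $1$. By Cauchy's estimate, the coefficients of $P_n$ are bounded in terms of $k$ alone.

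Put $\beta(z)=(1+z+\dots+z^{B-1})/B$. Near $z=1$ we have $z^B\beta(z)\Theta_n(z^B)=z^n$. Hence the polynomial

$$
z^n-z^B\beta(z)P_n(z^B) \tag{15}
$$

is divisible by $(1-z)^k$.

Read the coefficients of (15) as a sequence that starts at the beginning of the block. The first term is one pull. The second is constant on each of the next $k$ blocks, with values of size at most $C/B$. The whole sequence has $\ell_1$ norm at most $C$. For $1\le r\le k$, divisibility shows that its $r$-fold cumulative sum stays within these $k+1$ blocks, and so this sum is bounded by $CB^{r-1}$.

Given a finitely supported $\{0,1\}$-valued sequence $u$, let $v$ be the sum of the sequences (15) over all its pulls, and let $\bar u=u-v$. Both may extend past round $T$. Truncating them there does not affect $(f*v)_t$ for $t\le T$.

Let $n_b$ count the pulls in blocks $b-k,\dots,b$. Then $n_b\le(k+1)B$ and $\sum_bn_b\le(k+1)\|u\|_1$, so $\sum_bn_b^2\le CB\|u\|_1$. Since $|\bar u_b|\le Cn_b/B$, the first three bounds in (14) follow.

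For the fourth, let $V_r$ be the $r$-fold cumulative sum of $v$, with $V_0=v$. For $r\ge1$, it is bounded by $CB^{r-1}n_b$ on block $b$. Thus $\|V_r\|_2^2\le CB^{2r}\|u\|_1$ for all $0\le r\le k$. Young's inequality and (3) give

$$
\|f*v\|_2=\Big\|\sum_{r=0}^k(\nabla^rf_r)*V_r\Big\|_2
\le\sum_{r=0}^k\|\nabla^rf_r\|_1\|V_r\|_2\le C\sqrt{\|u\|_1/B}.
$$

Finally, taking $u$ to be a single pull yields $\|f\|_2\le\|f*v\|_2+\|\bar u\|_2\le C/\sqrt B$.
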